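# NONLINEAR PROGRAMS OF EVERY COMPLEXITY IN NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity is commonly taken to mark the boundary between tractable and intractable optimization. This paper asks whether there is any such boundary for problems whose constraints are copies of finitely many fixed polynomial inequalities with zero right sides. For every language $L$ in NP, we construct finitely many polynomials in two real variables, each variable ranging over a fixed finite union of compact intervals, for which the feasibility problem is polynomial-time Turing equivalent to $L$. The equivalence persists if feasible systems need only be distinguished from those that cannot be satisfied within a small fixed tolerance. The constraint sets are semilinear. Hence, unless P = NP, semilinear and semialgebraic constraint problems admit no dichotomy into polynomial and NP-hard cases. Furthermore, no recursively enumerable criterion, and no complement of one, separates the easy cases from the hard ones.

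With variables in $\mathbb{R}^4$, arbitrary linear objectives can be admitted. Approximate minimization can then be made equivalent to any NP search problem having at most one solution per instance, such as integer factoring.

**Key words.** Nonlinear programming, convexity, computational complexity, constraint satisfaction, semilinear constraints, dichotomy theorems.

**AMS(MOS) subject classifications.** 90C60, 90C26, 90C30, 68Q17

## 1. Libraries of constraints

In his account of Lagrange multipliers, Rockafellar [1, §1] places the "great watershed" of optimization between convexity and nonconvexity. The rest of that paper shows why. In the convex case the first-order conditions are sufficient and the multipliers solve a dual problem. One can add that convex problems with suitable bounds can be solved approximately in polynomial time [2], while nonconvex problems in general are NP-hard.

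Some nonconvex classes are tractable, of course. They may become convex after a change of variables, or have a lattice structure that serves equally well. It is natural to hope that once such cases are accounted for, everything left over will be NP-hard.

To test this hope we need a notion of a class of problems. We fix the kinds of constraints that may be used and leave their arrangement free. By a *library* $\Lambda$ *in dimension* $d$ we mean a set $D\subset\mathbb{R}^d$, which is a finite union of compact boxes with rational corners, together with polynomials $f_1,\dots,f_r$ on $\mathbb{R}^d\times\mathbb{R}^d$ having rational coefficients. A $\Lambda$*-program* is a problem

$$(\mathcal P)\qquad \begin{array}{l}\text{minimize } \langle c_1,x_1\rangle+\cdots+\langle c_n,x_n\rangle \text{ over all } x\in X=D^n\\ \text{such that } f_a(x_i,x_j)\le 0 \text{ for } (a,i,j)\in I.\end{array}$$

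The input consists of $n$ (in unary), the list $I$, and the rational vectors $c_j$. The library is not part of the input, and nothing is assumed about $I$. A point $x\in X$ is $\varepsilon$*-feasible* if $f_a(x_i,x_j)\le\varepsilon$ for all $(a,i,j)\in I$.

Three tasks will be considered.

- The *feasibility problem* is to decide whether $(\mathcal P)$ has a feasible point.
- The $\varepsilon$*-gap problem* is to answer yes when there is a feasible point and no when there is not even an $\varepsilon$-feasible one. Either answer is allowed in between.
- To *solve* $(\mathcal P)$ *within* $\varepsilon$ is to declare correctly that it is infeasible, or else to produce an $\varepsilon$-feasible point with objective value at most $\inf(\mathcal P)+\varepsilon\sum_j|c_j|$.

There is good evidence for a watershed in this setting. When $D$ is finite, feasibility is always either in P or NP-complete. This was proved by Schaefer [3] for two points and by Bulatov [4] and Zhuk [5] in general. Corresponding results for minimization are due to Thapper and Živný [6] and to Kolmogorov, Krokhin and Rolínek [7].

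For real variables, Bodirsky, Jonsson and von Oertzen [8] treated finite families of *semilinear* constraints, which are Boolean combinations of rational linear inequalities. They assumed that the family includes $x+y=z$, $x\le y$ and $x=1$. Feasibility is then in P if every constraint is convex up to finitely many missing points on each line segment, and it is NP-hard otherwise. The effort to classify numerical constraints more generally is surveyed by Bodirsky and Mamino [9].

We will see that no such division holds for libraries in general, unless P = NP. The results are stated in §2. The case of scalar variables is proved in §§3–5, and objective functions are taken up in §6.

## 2. Universality

A language $L$ in NP will be given by a polynomial-time *verifier* $V$. Thus a binary word $w$ belongs to $L$ if and only if $V$ accepts $(w,z)$ for some binary word $z$ of length $m(|w|)\ge1$, where $m$ is a polynomial. Such a word $z$ is a *witness* for $w$. Equivalence of problems will mean polynomial-time Turing equivalence.

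THEOREM 2.1. *For every language $L$ in* NP *there are a library $\Lambda$ in dimension $1$ and a number $\varepsilon_0>0$ with the following properties.*

(a) *From a word $w$ one can construct in polynomial time a $\Lambda$-program that is feasible if $w\in L$ and has no $\varepsilon_0$-feasible point if $w\notin L$.*

(b) *Given any $\Lambda$-program, one can in polynomial time either establish that it is infeasible, or produce a list of words such that it is feasible if and only if they all belong to $L$. If it is feasible, it has a rational feasible point.*

(c) *Each set $\{(s,t)\in D^2\mid f_a(s,t)\le0\}$ is a finite union of closed rectangles and line segments with rational vertices.*

*Thus the feasibility problem for $\Lambda$, and the $\varepsilon$-gap problem for each $\varepsilon\in(0,\varepsilon_0]$, are equivalent to $L$. The library can be computed from $V$, $m$ and a polynomial bound on the running time of $V$.*

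THEOREM 2.2. *Suppose $V$ admits at most one witness for each word. Then there is a library $\Lambda$ in dimension $4$ with the following properties.*

(a) *From a word $w$ one can construct in polynomial time a $\Lambda$-program that is feasible if $w$ has a witness. From any $\frac12$-feasible point of this program, a witness for $w$ can be computed in polynomial time.*

(b) *Given an oracle that returns the witness for a word or reports that there is none, every $\Lambda$-program, with any linear objective, can be solved within $\varepsilon$ in time polynomial in its size and $1/\varepsilon$.*

In both theorems, part (a) alone would be no more than NP-hardness. The point is that (b) holds as well, so that no arrangement of the constraints can pose a harder problem than the one intended.

COROLLARY 2.3. *Every language in* NP *is equivalent to the satisfiability problem, over $\mathbb{Q}$ or over $\mathbb{R}$, for some finite family of semilinear constraints in two variables. If* P $\ne$ NP, *there is a library in dimension $1$ whose feasibility problem, and whose $\varepsilon$-gap problem for every small $\varepsilon>0$, is neither solvable in polynomial time nor* NP*-hard.*

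*Proof.* The first assertion follows from Theorem 2.1. For the second, apply it to a language in NP that is neither in P nor NP-hard under Turing reductions. Ladner [10] showed that one exists if P $\ne$ NP. □

Call a library *easy* if its feasibility problem is in P, and *hard* if one of its gap problems is NP-hard. One might still hope for a criterion that tells these two extremes apart.

COROLLARY 2.4. *If a set of libraries in dimension $1$ contains all the easy ones and none of the hard ones, then neither it nor its complement is recursively enumerable.*

*Proof.* For a Turing machine $H$, let $L_H$ consist of the satisfiable Boolean formulas $w$ such that $H$ halts on empty input within $|w|$ steps. Let $L'_H$ consist of the other satisfiable formulas. If $H$ halts, $L_H$ is NP-complete and $L'_H$ is finite. If it doesn't, $L_H$ is empty and $L'_H$ is NP-complete. The corresponding libraries are computable from $H$. An enumeration of the set or of its complement would therefore yield an enumeration of the machines that don't halt. □

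Two natural forms of hidden convexity are excluded by this. The libraries that become convex under a semialgebraic change of variables can be enumerated, by Tarski's decision procedure. So can the libraries for which some program has a Lagrangian duality gap.

COROLLARY 2.5. *There is a library in dimension $4$ for which, for each fixed $\varepsilon\in(0,\frac12]$, solving $(\mathcal P)$ within $\varepsilon$ is equivalent to factoring integers. This task is not* NP*-hard unless* NP = coNP. *A quantum computer can perform it with bounded error in time polynomial in the size of $(\mathcal P)$ and $1/\varepsilon$.*

*Proof.* Take as the witness for an integer its ordered list of prime factors, padded in a fixed way. It is unique and can be checked in polynomial time [11]. Any language decidable in polynomial time with a factoring oracle lies in NP $\cap$ coNP. The last assertion follows from Theorem 2.2(b) and Shor's algorithm [12]. □

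The closest precedent for Theorem 2.1 is the work of Bodirsky and Grohe [13], who showed that every decision problem is equivalent to a constraint satisfaction problem over some infinite structure. We borrow from them the idea of letting the constraints spell out the word $w$. A version for recursively enumerable problems is known for relations definable in $(\mathbb{Z};+,\times)$; see [9]. A recent non-dichotomy theorem for stable $\omega$-categorical structures is in [14]. The constraints here are far more restricted than those of arithmetic, being compact and piecewise linear, and the lower bound survives a fixed numerical tolerance. We know of no earlier result of this kind for semilinear constraints, even without the tolerance.

That piecewise affine maps can simulate Turing machines was shown by Moore [15] and by Koiran, Cosnard and Garzon [16]. Their encoding will be used in §6. It spreads a configuration over several coordinates, however. If these were separate scalar variables, a program could combine coordinates from unrelated computations, and (b) would be in doubt. For Theorem 2.1 we therefore need a different device, by which one real number identifies both a computation and a place in it.

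## 3. Computations on a triangle

A *stack machine* has a finite control and finitely many stacks, each initially holding an unlimited supply of blanks. In step $\beta=0,1,2,\dots$ it receives an input symbol $e_\beta$. As a function of this symbol, its control state and the top symbols of the stacks, it changes state, replaces each top symbol by a word of length 0, 1 or 2, and emits an output symbol. Two stacks can serve as a tape, so these machines have the power of multitape Turing machines.

We lay out such a computation on the integer positions $(\alpha,\beta)$ with $0\le\beta\le\alpha$. These are of four *kinds*: the *origin* $(0,0)$, the *axis* positions with $\alpha>\beta=0$, the *diagonal* positions with $\alpha=\beta>0$, and the remaining *interior* positions. We call $(\alpha-1,\beta)$ the *lower* neighbor of $(\alpha,\beta)$, and $(\alpha,\beta-1)$ its *left* neighbor.

Each position receives a *tile* from a finite set. The tile records the kind of the position, a control state, and for each stack a word of length at most 2, called its buffer. An origin or diagonal tile also records an output symbol. An axis or interior tile records instead a flag and, for each stack, one symbol that it *passes on*. There are two rules.

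(T1) At an axis or interior position, copy the control state from the lower tile. For each stack, append the symbol passed on by the left tile to the buffer of the lower tile. Pass on the first symbol of the resulting word, and keep the rest as the buffer. Set the flag if and only if the lower tile is an origin or diagonal tile. On the axis, the left tile is a fixed *dummy* that passes on blanks.

(T2) At $(\beta,\beta)$, execute one step with input $e_\beta$. Use the control state of the left tile, and take the symbols it passes on as the top symbols. Record the new state and the output, and take the replacement words as the buffers. At the origin, use the initial state and blanks.

PROPOSITION 3.1. *For any input sequence, the tile at $(\beta,\beta)$ records step $\beta$ of the machine. The flag at $(\alpha,\beta)$ is set if and only if $\alpha=\beta+1$.*

*Proof.* The assertion about flags is immediate. We prove the other by induction on $\beta$, together with the following claim: the symbols passed on at $(\beta+1,\beta),(\beta+2,\beta),\dots$ are the contents of each stack after step $\beta$, from the top down.

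Let a stack hold $s_1s_2\cdots$ before step $\beta$. By the induction hypothesis, or by the conventions when $\beta=0$, rule (T2) receives the correct control state and top symbol $s_1$. It produces the correct replacement word $U$. The positions $(\beta+1,\beta),(\beta+2,\beta),\dots$ receive $s_2,s_3,\dots$ from the left. By (T1) they act as a queue with initial content $U$, so they pass on the successive symbols of $Us_2s_3\cdots$. □

This is a form of Cook's tableau [17], arranged in the manner of the iterative arrays of Cole [18].

## 4. Numbers that identify a computation

Let

$$B=42=2\cdot3\cdot7,\qquad b=3\cdot5^k,\qquad K=2b,$$

where $k\ge2$ is an absolute constant to be fixed in the proof of Proposition 4.2. By a *string* we will mean a sequence $\omega=d_1\cdots d_N$ with $d_N=1$ and all other digits in $\{0,2,3,4,5\}$. With braces denoting the fractional part, put

$$\xi(\omega)=\sum_{t=1}^N d_tB^{-t},\qquad y(\omega,\alpha,\beta)=\big\{2^\alpha b^\beta\xi(\omega)\big\}. \tag{4.1}$$

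Then

$$\begin{aligned}\xi(d\omega)&=\big(\xi(\omega)+d\big)/B,\\ y(\omega,\alpha+1,\beta)&\equiv 2\,y(\omega,\alpha,\beta)\pmod 1,\\ y(\omega,\alpha,\beta+1)&\equiv b\,y(\omega,\alpha,\beta)\pmod 1.\end{aligned} \tag{4.2}$$

If $\omega$ begins with at least $\alpha$ zeros, then $2^\alpha\xi(\omega)<1$, and consequently

$$y(0\omega,\alpha+1,0)=y(\omega,\alpha,0)/21. \tag{4.3}$$

The two multiplications in (4.2) commute, so they can trace out a two-dimensional array. Such pairs of maps are familiar from the work of Furstenberg [19]. They are not one-to-one on the unit interval, but on the numbers we need they lose no information.

PROPOSITION 4.1. *Among triples in which $\omega$ is a string of some length $N$ and $0\le\alpha,\beta\le N$, the number $y=y(\omega,\alpha,\beta)$ determines $\omega$, $\alpha$ and $\beta$. Moreover $Ky$ is not an integer.*

*Proof.* We have $\xi(\omega)=s/B^N$ for an integer $s\equiv1\pmod{42}$. In lowest terms, $y$ therefore has denominator

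$$2^{N-\alpha}\,3^{N-\beta}\,7^N.$$

This determines $N$, $\alpha$ and $\beta$. It also shows that $Ky$ is not an integer, since 7 doesn't divide $K$.

Suppose a second string of length $N$, with numerator $s'$, gives the same $y$. Then $B^N$ divides $2^\alpha b^\beta(s-s')$, so $7^N$ divides $s-s'$. Let $t$ be the last place where the strings differ. Then $s-s'=B^{N-t}(d_t-d_t'+Bh)$ for an integer $h$, with $0<|d_t-d'_t|<7$. The highest power of 7 dividing this is $7^{N-t}$, a contradiction. □

Along the diagonal, the numbers (4.1) display the digits of $\xi(\omega)$ in base $K$:

$$e_\beta(\omega)=\big\lfloor K\,y(\omega,\beta,\beta)\big\rfloor,\qquad \beta=0,1,2,\dots. \tag{4.4}$$

These will be the input to a stack machine. For binary words $w$ and $z$, let $\hat w$ be $w$ written with the digits 2, 3, and let $\tilde z$ be $z$ written with the digits 4, 5. Relative to constants $\kappa\ge2$ and $M_0$, call a string *proper* if

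$$\omega=0^M\,\tilde z\,\hat w\,1,\qquad |z|=m(|w|),\qquad M\ge\max\{M_0,\ell^\kappa\},\quad\text{where }\ell=|z|+|w|+1. \tag{4.5}$$

Let $T(M)$ be the largest power of 2 not exceeding $M/2$.

PROPOSITION 4.2. *For a suitable absolute constant $k$, and constants $\kappa$, $M_0$ depending on $V$, there is a stack machine with input alphabet $\{0,\dots,K-1\}$ that behaves as follows.*

(a) *On any input sequence its output is blank, except possibly for one block of consecutive symbols of the form $\#\,w\,\mathsf{yes}$ or $\#\,w\,\mathsf{no}$. In the first case $w\in L$.*

(b) *On the input* (4.4) *for a proper string* (4.5), *there is such a block. It starts at step $T(M)$, ends by step $M$, and contains the word $w$ in* (4.5). *It ends with $\mathsf{yes}$ if and only if $z$ is a witness for $w$.*

(c) *On the input* (4.4) *for any other string, the output is entirely blank.*

*Proof.* We describe the machine as it acts on the digits of $\xi=\xi(\omega)$, where $\omega$ is any string and $M$ is its number of leading zeros. Then

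$$B^{-M-1}\le\xi<6B^{-M-1}. \tag{4.6}$$

In the first stage the machine counts, in unary, the number $j$ of leading zeros of the input. It stores the next $j+1$ digits and ignores all later ones. It reverses the stored digits, so that the most significant is on top, and converts $j$ to binary. This takes at most $C(j+1)$ steps, where $C$ is independent of $K$ because a digit is a single stack symbol.

From $K^{-j-1}\le\xi<K^{-j}$ and (4.6) we get $j\le(M+1)\log B/\log K$. Fix $k$ so that $C\log B/\log K\le1/10$. The first stage then takes $M/10+O(1)$ steps. The stored digits give $\xi$ with relative error at most $K^{-j}\le KB^{-M}$. If $j=0$, the machine remains silent. In that case $M$ is bounded by a constant, and we take $M_0$ larger than it.

In the second stage the machine computes $\log_B\xi$ to within $1/10$, which determines $M$ by (4.6). If $M<M_0$, it remains silent. Otherwise it recovers the digits of $\omega$ as follows. For $\nu\ge1$, the number $B^{M+\nu}\xi$ is the integer with base $B$ digits $d_{M+1}\cdots d_{M+\nu}$, plus a remainder in $[0,5/41]$. An approximation with relative error $B^{-\nu-1}$ therefore determines those digits.

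When $\nu\le\sqrt M$ and $M_0$ is large, such an approximation can be obtained from the first $\nu+O(1)$ stored digits and a floating-point value of $B^{M+\nu}K^{-j}$. The latter is computed by repeated squaring with $O(\nu+\log M)$ bits. The time needed is polynomial in $\nu+\log M$.

The machine does this for $\nu=1,2,\dots$, as long as $\nu^\kappa\le M$, until it meets the final digit 1. It remains silent if it never meets that digit or if the string doesn't have the form (4.5). Otherwise it runs $V$ on $(w,z)$. This gives (c).

For a proper string, the second stage takes $O\big((\ell+\log M)^{\kappa_0}\big)$ steps. Here the exponent $\kappa_0\ge1$ is independent of $\kappa$ and $M_0$. The implied constant is independent of $M_0$, since a finite control can make the comparison with $M_0$ in one pass. Take $\kappa=2\kappa_0$. The two stages together then take $M/5+O(\sqrt M)$ steps at most, whereas $T(M)>M/4$.

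From the start, the machine also runs on separate stacks a clock that ticks at steps $1,2,4,8,\dots$, and it counts the ticks. For large $M_0$ it has time, after the second stage, to determine which tick will occur at step $T(M)$. At that tick it begins emitting $\#$, $w$ and the verdict. The block ends by step $M/2+\ell\le M$. This gives (b).

On an arbitrary input the machine may extract a meaningless pair $(w,z)$, or none. But it emits $\mathsf{yes}$ only after $V$ has accepted the pair it extracted. This gives (a). All the constants can be computed from $V$, $m$ and the time bound. □

## 5. Constraints in scalar variables

We now build the library for Theorem 2.1 from the machine in Proposition 4.2. A point of $D$ will be a pair consisting of a *sort* $\sigma$, from a finite set, and a *register* $y$ in an interval $J_\sigma\subset[0,1]$. The pair is represented by the real number $h_\sigma+y$, where the integers $h_\sigma$ will be chosen far apart.

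There are three special sorts, called *idle*, *word* and *ruler*. The others are *cell* sorts, and they come in the four kinds of §3.

- An origin sort specifies a digit $e\in\{0,\dots,K-1\}$.
- A diagonal sort specifies such a digit $e$ and has a left *slot*, which holds a tile.
- An axis or interior sort has a lower slot and a left slot, each of which holds a tile or is vacant.

A slot may hold only tiles of a kind that can occur at that neighbor. For origin and diagonal sorts $J_\sigma=[e/K,(e+1)/K]$. For all other sorts $J_\sigma=[0,1]$. A cell sort with no vacant slot is *complete*, and it then determines a tile $\theta(\sigma)$ through (T1) or (T2).

The constraints on a pair of points $(\sigma,y)$, $(\sigma',y')$ are the following. Where a premise is stated and fails, no condition is imposed.

*Start.* $\sigma'$ is the word sort and $y'=1/B$.

*Push$_d$*, for $d\in\{0,2,3,*\}$. If $\sigma$ is the word sort, then so is $\sigma'$, and $y'=(y+d)/B$. The symbol $*$ means that either 4 or 5 may be used.

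*Mark.* If $\sigma$ is the word or ruler sort, then $\sigma'$ is the ruler sort and $y'=y/21$.

*Open.* If $\sigma$ is the word sort, then $\sigma'$ is an origin sort and $y'=y$.

*Enter.* If $\sigma$ is the ruler sort, then $\sigma'$ is an axis sort with the dummy tile in its left slot, and $y'=y$.

*Up.* If $\sigma$ is a complete cell sort, then $\sigma'$ has $\theta(\sigma)$ in its lower slot and $y'\equiv2y\pmod1$. It is an axis sort if $\sigma$ is an origin or axis sort, and an interior sort otherwise.

*Side.* If $\sigma$ is a complete axis or interior sort, then $\sigma'$ has $\theta(\sigma)$ in its left slot and $y'\equiv by\pmod1$. It is a diagonal sort if $\theta(\sigma)$ is flagged, and an interior sort otherwise.

*Show$_o$*, for $o\in\{\#,0,1,\mathsf{yes}\}$. If $\sigma$ is an origin or diagonal sort, then the output in $\theta(\sigma)$ is $o$.

The purpose of the rulers is to keep $\alpha$ and $\beta$ within the range covered by Proposition 4.1.

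PROPOSITION 5.1. *The integers $h_\sigma$ can be chosen so that the intervals $h_\sigma+J_\sigma$ are disjoint and, on their union $D$, each of these constraints has the form $f(s,t)\le0$ for a polynomial $f$ with rational coefficients. Furthermore there exists $\varepsilon_0>0$ such that $f(s,t)\le\varepsilon_0$ implies all the requirements that the constraint places on sorts.*

*Proof.* For Start, use $(t-h_{\rm word}-1/B)^2$. Any other constraint treats each rectangle $(h_\sigma+J_\sigma)\times(h_{\sigma'}+J_{\sigma'})$ in one of three ways. It allows the whole rectangle, or forbids it, or allows its intersection with finitely many rational lines

$$t-h_{\sigma'}=\lambda(s-h_\sigma)+\mu.$$

Here $\lambda>0$, and $\lambda=1$ occurs only when $\sigma\ne\sigma'$.

If such a line meets the rectangle for a different pair $(\tau,\tau')$, then

$$h_{\tau'}-h_{\sigma'}-\lambda(h_\tau-h_\sigma) \tag{5.1}$$

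is bounded by a constant independent of $h$. As a linear form in $h$, (5.1) is not identically zero, since that would require $\lambda=1$, $\sigma=\sigma'$ and $\tau=\tau'$. Choose distinct integers $h_\sigma$ at which none of these finitely many forms vanishes, and multiply them all by a large integer. Then the intervals are disjoint, and no line meets a rectangle other than its own.

By the Weierstrass theorem there is a rational polynomial $g$ that is negative on the wholly allowed rectangles and positive on all the others. It can be found effectively. Let $f$ be $g$ times the product of the squares of the affine functions defining the lines. Then $f\le0$ expresses the constraint on $D^2$. On the forbidden rectangles $f$ is positive, so compactness supplies $\varepsilon_0$. □

*Proof of Theorem 2.1.* Property (c) and the computability of the library are clear from the construction. We prove (b) and then (a).

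The *pattern* of a string is obtained by replacing each 4 and 5 by $*$. Given a program, we attach to some of its variables a *tag*. A tag consists of a type (word, ruler or cell), a pattern $\pi$ and a position $(\alpha,\beta)$. For variables with cell tags we also note which slots have been *filled*. Such a variable is *finished* if its position is the origin or on the diagonal, or if both its slots have been filled. For each constraint on a pair $(x_i,x_j)$, we apply the corresponding rule below, continuing until nothing changes.

| Constraint | If $x_i$ is | then $x_j$ receives |
|---|---|---|
| Start | anything | word $(1,0,0)$ |
| Push$_d$ | word $(\pi,0,0)$ | word $(d\pi,0,0)$ |
| Mark | word or ruler $(\pi,\alpha,0)$ | ruler $(0\pi,\alpha+1,0)$ |
| Open | word $(\pi,0,0)$ | cell $(\pi,0,0)$ |
| Enter | ruler $(\pi,\alpha,0)$ | cell $(\pi,\alpha,0)$, left slot filled |
| Up | finished cell $(\pi,\alpha,\beta)$ | cell $(\pi,\alpha+1,\beta)$, lower slot filled |
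| Side | finished cell $(\pi,\alpha,\beta)$, $\beta<\alpha$ | cell $(\pi,\alpha,\beta+1)$, left slot filled |

If a variable receives two different tags, we declare the program infeasible. Otherwise each variable is tagged at most once, and the patterns have length at most $n$. The procedure thus takes polynomial time.

Suppose $x$ is a feasible point. We claim that at every stage, each variable with a tag $(\pi,\alpha,\beta)$ has the following properties, for some string $\omega$ with pattern $\pi$ and length $N$.

(i) We have $\beta\le\alpha\le N$, and the register is $y(\omega,\alpha,\beta)$. The sort is of the indicated type and, for a cell, of the kind of $(\alpha,\beta)$.

(ii) Each filled slot holds the corresponding neighboring tile of the computation on the input (4.4) for $\omega$.

(iii) If the variable is a ruler or a finished cell, $\omega$ begins with at least $\alpha$ zeros. In particular $\alpha<N$.

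(iv) If it is a finished cell, its sort is complete and determines the tile at $(\alpha,\beta)$ of that computation.

Consider one application of a rule, assuming these properties for $x_i$. The premise of the constraint is then met. By (4.2), (4.3) and the statement about flags in Proposition 3.1, the constraint forces (i) for the tag given to $x_j$, and (ii) for the newly filled slot. The congruences determine the register uniquely, because their right sides aren't integers. The bound $\alpha+1\le N$ in the case of Up comes from (iii).

Now suppose $x_j$ already had a tag. Its sort has only one type, and by Proposition 4.1 the two descriptions of its register involve the same $\omega$, $\alpha$ and $\beta$. Hence the two tags agree. Moreover, slots filled at different times refer to the same computation.

Property (iii) holds trivially at the origin, and it holds for rulers because Mark adds a zero whenever it increases $\alpha$. Any other finished cell inherits it from the variable that filled its left slot. Property (iv) follows from (ii) and the rules (T1), (T2). For an origin or diagonal cell we also use the fact that $Ky$ is not an integer, which forces the digit in the sort to be $e_\beta(\omega)$. This proves the claim. In particular, a conflict of tags does imply infeasibility.

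Assume that no conflict occurs, and examine each constraint Show$_o$ whose first variable has a cell tag $(\pi,\beta,\beta)$. Whether a string is proper depends only on its pattern, as do $M$ and $w$ in (4.5). By Proposition 4.2, the output at step $\beta$ can therefore be read off from $\pi$, unless $\pi$ is proper and $\beta$ is the step of the verdict.

When the output can be read off, we declare infeasibility if it differs from $o$. At the step of the verdict, we declare infeasibility if $o\ne\mathsf{yes}$, and otherwise we put $w$ on the list. By (iv), these declarations are correct, and feasibility implies that every listed word belongs to $L$.

Conversely, suppose no declaration was made and every listed word $w$ has a witness $z_w$. Convert each pattern $\pi$ into a string $\omega_\pi$ as follows. For a given occurrence of $*$, look at the suffix of $\pi$ that begins there. If this suffix is $*^t\hat w1$, with $w$ listed and $t\le m(|w|)$, use the $t$th digit from the end of $\tilde z_w$. Otherwise use 4.

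Each choice depends only on the suffix, so $\omega_{d\pi}$ is always $\omega_\pi$ preceded by one digit. Also, a proper pattern containing a listed word $w$ is completed by the witness $z_w$.

Give each tagged variable the register $y(\omega_\pi,\alpha,\beta)$ and the sort prescribed by its tag and the computation for $\omega_\pi$, leaving unfilled slots vacant. Give each untagged variable the idle sort and register 0. The premise of a constraint in the table now holds exactly when its rule was applicable, and then its conclusion holds by (4.2) and (4.3). The constraints Show$_o$ hold by Proposition 4.2. We have obtained a rational feasible point, and (b) is proved.

For (a), let $w$ be given. Take the least $M$ allowed in (4.5), and put $A=T(M)+|w|+1\le M$. Form a program with the following parts.

1. A chain of Start and Push constraints builds the pattern $\pi=0^M*^{m(|w|)}\hat w1$.
2. There is one variable for each position with $\alpha\le A$. These are joined to their neighbors by Up and Side, and the end of the chain is joined to the origin by Open.
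3. For $1\le\alpha\le A$, a path of $\alpha$ Mark constraints starts at the variable of the chain that has $M-\alpha$ leading zeros. Its end is joined to $(\alpha,0)$ by Enter.
4. Show constraints require the outputs $\#\,w\,\mathsf{yes}$ at the steps $T(M),\dots,A$.

The size of this program is polynomial in $|w|$. The procedure in (b) finds no conflict and lists only $w$, so the program is feasible if $w\in L$.

Suppose it has an $\varepsilon_0$-feasible point. By Proposition 5.1, all the requirements on sorts are met, whatever the registers may be. Induction along the constraints shows that the variables in parts 1 and 3 have the word and ruler sorts. It then shows that those in part 2 have complete cell sorts, whose tiles obey (T1) and (T2) for the digits recorded at the origin and along the diagonal. By Proposition 3.1, the machine emits $\#\,w\,\mathsf{yes}$ on some input. Proposition 4.2(a) gives $w\in L$. □

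## 6. Extension to linear objectives

The preceding argument could make unneeded variables idle because there was no objective. With arbitrary costs, every part of a program matters. We will now arrange that each part is either determined by a witness or simple enough for dynamic programming.

*Proof of Theorem 2.2.* By the standard reductions [3], [17], one can compute from $w$ a system $\Phi_w$ of clauses, each requiring exactly one of three Boolean variables to equal 1. There are polynomial-time maps taking a witness $z$ to a solution $S(w,z)$ of $\Phi_w$, and taking any solution of $\Phi_w$ to a witness. Let $U=\{100,010,001\}$.

Consider a machine with two finite stacks that holds some $u\in U$ and $i\in\{1,2,3\}$ unchanged in its control. It starts with its input on the first stack, and begins by moving symbols to the second stack until the first is empty. It accepts if and only if three conditions hold: the input is the code of a triple $(w,j,z)$, the word $z$ is a witness for $w$, and $S(w,z)$ gives the values $u$ to the variables of the $j$th clause. Here each triple has exactly one code, whose length depends only on $|w|$. Before accepting, the machine emits a binary code of $(w,j)$. At all other steps it emits a blank.

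We obtain this machine from an oblivious one-tape Turing machine [20, Chap. 1], postponing the verdict to the last step. On inputs $(w,j,z)$, the whole sequence of outputs, blanks included, then depends only on $(w,j)$ and can be computed in polynomial time.

Each instruction changes the state and does one of four things to each stack. It keeps the stack, pushes a specified symbol, pops a specified symbol, or verifies that the stack is empty. Different instructions leaving the same state make mutually exclusive pops or tests on one stack, and none leaves an accepting state.

Add three *junction* states, indexed by $u\in U$. From junction $u$, a *port* instruction for each $i$ keeps the first stack, verifies that the second is empty, and enters the initial state for $(u,i)$. Following Bennett [21], add a third stack on which every instruction pushes its own name. A port instruction requires this stack to be empty beforehand. Finally, add two *terminal* states, 0 and 1. States that are neither junctions nor terminals will be called *inner*.

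Number the stack symbols $1,\dots,g$, and put $G=2g+1$. As in [15], [16], represent the empty stack by 0 and the pushing of $a$ by $y\mapsto(y+2a)/G$. Popping is the inverse relation. Number the states by distinct integers, and let

$$E=\{0\}\cup\bigcup_{a=1}^g\Big[\frac{2a}G,\frac{2a+1}G\Big],\qquad D=\{\text{states}\}\times E^3\subset\mathbb{R}^4.$$

Each instruction defines a one-to-one partial map of $D$, whose graph is the intersection of $D^2$ with a rational affine subspace. The library has seven constraints.

- *Port$_i$*, for $i=1,2,3$, is the union of the graphs of the port instructions for $i$.
- *Step$_o$*, for $o\in\{0,1,\text{blank}\}$, is the union of the graphs of the other instructions with output $o$.
- *End* takes any point in an accepting state for $(u,i)$ to the point with terminal state $u_i$ and empty stacks.

For each affine subspace, form the sum of the squares of its defining equations, including the two that specify the states. The product of these sums over the subspaces in a constraint is a polynomial $f\ge0$ that vanishes on $D^2$ exactly where the constraint holds. If a pair of states belongs to none of the subspaces, then $f\ge1$.

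The pieces of $E$ are disjoint. Hence a point with an inner state has at most one successor under all the constraints together. Because of the third stack, it also has at most one predecessor. In both cases the constraint involved is unique. A point with a junction state has at most one successor under each Port$_i$.

For (a), introduce a variable for each clause of $\Phi_w$ and for each Boolean variable. Join clause $j$ to its $i$th Boolean variable by a new path. The path consists of Port$_i$, then the Step constraints for the output sequence belonging to $(w,j)$, then End. If $w$ has a witness $z$, the runs of the machine on the inputs $(w,j,z)$ furnish a feasible point. At any $\frac12$-feasible point, the pair $(u,i)$ is constant along each path. The terminal states therefore solve $\Phi_w$ and yield a witness.

For (b), regard an arbitrary program as a directed graph with labeled arcs. Each arc specifies whether its ends have junction, inner or terminal states. If these specifications conflict, the program is infeasible.

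Next simplify the graph. If two arcs leave the same inner variable, identify their heads. If two enter the same inner variable, identify their tails. In either case the program is infeasible if the labels differ. Likewise identify the heads of two Port$_i$ arcs leaving the same junction. Add the cost vectors of identified variables, remove duplicate arcs, and repeat as long as possible. By the uniqueness of successors and predecessors, the exact problem is unchanged. An $\varepsilon$-feasible point of the new program gives one of the old with the same cost. Every inner variable now has at most one incoming and one outgoing arc.

Call a junction variable *settled* if a directed path leads from it to a terminal variable. At a feasible point, such a path is an accepting run. The opening loop of the machine ends with a test for emptiness, so the first stack initially represented a finite word. That word must be the code of $(w,j,z)$, where $(w,j)$ is spelled by the labels of the path and $z$ is the witness for $w$. Since the witness is unique, one call to the oracle determines all four coordinates of the junction variable. Fix the variable at this value. If the labels spell no valid pair, or $w$ has no witness, the program is infeasible.

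Now delete the settled junctions from the graph, retaining their constraints as conditions on single variables. The inner variables form disjoint paths and cycles, and no other arc touches a cycle. A path that was attached to both a junction and a terminal has lost its junction. Thus each path is attached to at most one remaining variable, by a single arc. Every component of the graph is therefore a tree or a cycle.

The polynomials are Lipschitz continuous on $D^2$. For $\varepsilon\le1$, we can accordingly choose a rational grid in $D$, with $O(\varepsilon^{-3})$ points, such that rounding to the grid moves each point by at most $\varepsilon$ and changes each constraint value by at most $\varepsilon$. Minimize the objective over all $\varepsilon$-feasible assignments of grid points to the remaining variables. On a tree this is done by dynamic programming, and on a cycle by first trying every value of one variable. The time is polynomial in the size of the program and $1/\varepsilon$.

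If the program is feasible, the rounding of an optimal solution is among these assignments, so the minimum found is at most $\inf(\mathcal P)+\varepsilon\sum_j|c_j|$. If there is no such assignment, the program is infeasible. □

The scope of the two theorems should be kept in mind. The libraries are specially constructed, and the results don't preclude dichotomies within restricted families such as the one in [8]. Theorem 2.1 concerns feasibility only, while Theorem 2.2 needs vector variables and unique witnesses.

In both theorems, part (b) depends on the right sides being exactly zero, since information is stored in the remote digits of feasible points. Nothing is claimed for programs in which the canonical perturbations $f_a(x_i,x_j)+u\le0$ of [1, §6] may be specified freely in the input. Whether a watershed reappears for that larger class of programs is not settled here.

## REFERENCES

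[1] R. T. Rockafellar, *Lagrange multipliers and optimality,* SIAM Review, 35 (1993), pp. 183–238.

[2] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization,* Springer-Verlag, 1988.

[3] T. J. Schaefer, *The complexity of satisfiability problems,* Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.

[4] A. A. Bulatov, *A dichotomy theorem for nonuniform CSPs,* Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017, pp. 319–330.

[5] D. Zhuk, *A proof of the CSP dichotomy conjecture,* J. ACM, 67 (2020), article 30.

[6] J. Thapper and S. Živný, *The complexity of finite-valued CSPs,* J. ACM, 63 (2016), article 37.

[7] V. Kolmogorov, A. Krokhin and M. Rolínek, *The complexity of general-valued CSPs,* SIAM J. Comput., 46 (2017), pp. 1087–1110.

[8] M. Bodirsky, P. Jonsson and T. von Oertzen, *Essential convexity and complexity of semi-algebraic constraints,* Logical Methods in Computer Science, 8 (2012), no. 4; arXiv:1210.0420.

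[9] M. Bodirsky and M. Mamino, *Constraint satisfaction problems over numeric domains,* The Constraint Satisfaction Problem: Complexity and Approximability, Dagstuhl Follow-Ups, 7, 2017, pp. 79–111.

[10] R. E. Ladner, *On the structure of polynomial time reducibility,* J. ACM, 22 (1975), pp. 155–171.

[11] M. Agrawal, N. Kayal and N. Saxena, *PRIMES is in P,* Ann. of Math., 160 (2004), pp. 781–793.

[12] P. W. Shor, *Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer,* SIAM J. Comput., 26 (1997), pp. 1484–1509.

[13] M. Bodirsky and M. Grohe, *Non-dichotomies in constraint satisfaction complexity,* Proc. 35th International Colloquium on Automata, Languages and Programming, Part II, 2008, pp. 184–196.

[14] M. Bodirsky, D. Bradley-Williams, E. Hrushovski and C. Spiess, *A non-dichotomy for CSPs of stable $\omega$-categorical structures,* arXiv:2610.19940, 2026.

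[15] C. Moore, *Unpredictability and undecidability in dynamical systems,* Phys. Rev. Lett., 64 (1990), pp. 2354–2357.

[16] P. Koiran, M. Cosnard and M. Garzon, *Computability with low-dimensional dynamical systems,* Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[17] S. A. Cook, *The complexity of theorem-proving procedures,* Proc. 3rd ACM Symposium on Theory of Computing, 1971, pp. 151–158.

[18] S. N. Cole, *Real-time computation by n-dimensional iterative arrays of finite-state machines,* IEEE Trans. Computers, C-18 (1969), pp. 349–365.

[19] H. Furstenberg, *Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,* Math. Systems Theory, 1 (1967), pp. 1–49.

[20] S. Arora and B. Barak, *Computational Complexity: A Modern Approach,* Cambridge University Press, 2009.

[21] C. H. Bennett, *Logical reversibility of computation,* IBM J. Res. Develop., 17 (1973), pp. 525–532.
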